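\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}


\begin{document}

\title{Leaping, Tunnelling and Creeping: Exact Conditions for Global Convergence of the Survival of the Fittest Algorithm in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evolutionary method of global optimisation has to shrink its mutations to locate an optimum accurately, but it can be trapped at a local optimum if it shrinks them too quickly. For simulated annealing, the corresponding borderline is given by Hajek's theorem. Here we find it for the Survival of the Fittest Algorithm (SoFA), which searches an infinite-dimensional cube and selects each parent from its entire history. We allow any non-decreasing selection exponent $\beta_k$, any Gaussian mutation size $\sigma_k$ decreasing to zero, and any unbounded growth of the dimension. We first prove that the population always localises at the highest fitness it ever attains, even if selection is never strengthened. We then give a necessary and sufficient condition for convergence to the global maximum of every continuous positive functional, and we determine the threshold for an individual generic functional. There are three ways out of a local maximum: a single leap, tunnelling through a chain of unfit intermediates, and a slow creep made possible by the memory of the algorithm. They are governed, respectively, by the width of the fitness valley, its Agmon length and its depth. Under the original selection rule of SoFA, the original mutation variance can be halved, and no smaller factor preserves the guarantee. Under plain fitness-proportional selection, the exact condition is $\sum_k\sigma_k/k=\infty$, which permits mutations of size $1/\ln k$ in place of $1/\sqrt{\ln k}$.
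\end{abstract}

\section{Introduction}

Stochastic methods of global optimisation usually contain a noise parameter which is reduced as the search proceeds. The basic theoretical question is how quickly this may be done. For simulated annealing on a finite set, Hajek \cite{hajek} gave the exact answer: convergence is equivalent to the divergence of a series involving the temperatures and the depth of the deepest local trap. For evolutionary algorithms in continuous spaces, the picture is less complete. The standard proofs require that a single mutation can reach the optimum with sufficiently large probability \cite{solis,rudolph96}, while particular step-size rules are known to cause premature convergence \cite{rudolph01,glasmachers}. Large deviation methods give conditions for populations of fixed size on finite sets \cite{cerf}. More recent results concern mean-field descriptions \cite{borghi,neto}, including a consensus method in a Hilbert space for problems whose optimum lies in a prescribed finite-dimensional subspace \cite{huang}.

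Morozov, Kuzenkov and Sandhu \cite{sofa}, developing \cite{grishagin}, introduced the Survival of the Fittest Algorithm (SoFA) for maximising a continuous positive functional $J$ on a Hilbert cube of diameter $R$. At iteration $k$, a parent is drawn from all previous trial points with weight $J^k$, and it undergoes a Gaussian mutation of variance $R^2/\ln(k+1)$. Their convergence theorem concerns this one schedule. They observed in simulations that reducing the variance faster accelerates the method, at the risk of trapping it. This leaves open where the guarantee ends, which features of the landscape decide it, and what is gained by storing the whole history.

In this paper we answer these questions for Gaussian mutations and arbitrary monotone schedules. Let the weights be $J^{\beta_k}$ and the variance be $\sigma_k^2$. We prove that SoFA converges for every $J$ if and only if at least one of the following holds:
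\begin{equation}\label{eq:three}
\text{(i) } \limsup_{k\to\infty}2\sigma_k^2\ln k\ge R^2,\qquad
\text{(ii) } \limsup_{k\to\infty}\frac{\sigma_k\ln k}{\sqrt{\beta_k}}=\infty,\qquad
\text{(iii) } \sum_k\frac{\sigma_k}{k}e^{-h\beta_k}=\infty\ \text{ for all }h>0 .
\end{equation}
We also find the threshold, with its exact constant, for each generic multimodal $J$. These results concern the stochastic algorithm itself, with no mean-field limit and no smoothness of $J$. To our knowledge they are new even in one dimension.

Several of the underlying ideas have earlier sources. The analogy between mutation--selection dynamics and quantum tunnelling appears in \cite{asselmeyer}, and semiclassical concentration is used in \cite{neto}. The tunnelling distance and the method of exponential weights go back to Agmon \cite{agmon}. Valley crossing through unfit intermediates is studied in \cite{iwasa,bovier}, and the counting of individuals along paths on an exponential scale in \cite{berestycki,champagnat}. Concentration under selection is classical for deterministic models \cite{gorban,perthame}. With $\beta_k$, $\sigma_k$ and the dimension frozen, SoFA is a weighted measure-valued P\'olya urn of the kind treated in \cite{mailler}. Our setting differs in that all the parameters change, possibly very irregularly, and individuals born under old parameters never disappear.

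The rest of the paper is organised in the following way. Section 2 describes the algorithm and defines the cost of crossing a valley. In Section 3 we establish the basic estimates (Section 3.1), the localisation of the population (Section 3.2), the threshold for a given landscape (Section 3.3) and criterion (\ref{eq:three}) (Section 3.4). A Discussion and a Summary follow. Appendix A evaluates the threshold in the three limiting regimes.

\section{Methodology}

\subsection{SoFA with a general schedule}

Let $c_n>0$ and $R^2=\sum_n c_n^2<\infty$. The cube
$$\Pi=\{z=(z^1,z^2,\ldots)\in l_2:\ |z^n|\le c_n/2\ \text{ for all } n\}$$
is compact and convex, with diameter $R$. Topological notions are taken relative to $\Pi$, and $O_r(\cdot)$ is the open $r$-neighbourhood of a point or a set. Let $P_N$ be the projection onto the first $N$ coordinates, and write $\Pi_N=P_N\Pi$, $\Pi_\infty=\Pi$ and $\|z\|_N=\|P_Nz\|$. The proofs also cover a finite-dimensional box, on taking $N$ to be its dimension.

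Let $J$ be continuous and positive on $\Pi$, and put $V=\ln J$. By uniform continuity, for each $\eta>0$ there are $N$ and $r>0$ such that
\begin{equation}\label{eq:uc}
\|x-y\|_N\le 3r\quad\Longrightarrow\quad \|x-y\|\le\eta\ \text{ and }\ |V(x)-V(y)|\le\eta .
\end{equation}

A \emph{schedule} consists of deterministic sequences $0<\beta_1\le\beta_2\le\ldots$, $\sigma_1\ge\sigma_2\ge\ldots>0$ and $1\le n_0\le n_1\le\ldots\le\infty$, with $\sigma_k\to0$ and $n_k\to\infty$. The exponents $\beta_k$ may be bounded. The algorithm runs as follows.

\begin{enumerate}
\item Draw $z_1$ with independent uniform coordinates in $\Pi_{n_0}$.
\item Given $z_1,\ldots,z_k$, draw a reference point $\bar z_k$ from the measure
$$\mu_k=\frac1{W_k}\sum_{i\le k}e^{\beta_kV(z_i)}\delta_{z_i},\qquad W_k=\sum_{i\le k}e^{\beta_kV(z_i)} .$$
\item Draw $z_{k+1}\in\Pi_{n_k}$ with independent coordinates. For $n\le n_k$, the $n$th coordinate is normal with mean $\bar z_k^{\,n}$ and variance $\sigma_k^2$, conditioned to lie in $[-c_n/2,c_n/2]$. Return to step 2.
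\end{enumerate}

The basic algorithm of \cite{sofa} has $\beta_k=k$, $\sigma_k^2=R^2/\ln(k+1)$ and $n_k=k+1$.

\begin{definition}{\textbf{Convergence.}}
SoFA converges for $J$ if $J(z_k)\to\max_\Pi J$ in probability.
\end{definition}

When the maximiser $z^*$ is unique, this means that $z_k\to z^*$ in probability, as in \cite{sofa}. The schedule enters our results through the quantities
$$\rho_k=\sigma_k\sqrt{\beta_k},\qquad
\alpha_k=\min\Big(\frac{\sqrt{\beta_k}}{\sigma_k},\frac1{\sigma_k^2}\Big),\qquad
h_*=\inf\Big\{h\ge0:\ \sum_k\frac{\sigma_k}ke^{-h\beta_k}<\infty\Big\}\in[0,\infty].$$
Directly from the definition,
\begin{equation}\label{eq:alpha}
\alpha_k\uparrow\infty,\qquad \alpha_k\sigma_k\ \text{ is non-decreasing},\qquad (\alpha_k\sigma_k)^2\le\min(\alpha_k,\beta_k).
\end{equation}
If $\beta_k$ is bounded and $h_*<\infty$, then $\sum\sigma_k/k<\infty$, and monotonicity gives $\sigma_k\ln k\to0$. Hence
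\begin{equation}\label{eq:dich}
h_*<\infty\quad\Longrightarrow\quad \beta_k\to\infty\ \text{ or }\ \ln k=o(\alpha_k).
\end{equation}

\subsection{The cost of crossing a fitness valley}

A \emph{false peak} is a point of local, but not global, maximum. We call $J$ \emph{generic} if distinct points of local maximum have distinct values. Such functionals form a residual set in the uniform norm. Indeed, for two disjoint closed balls from a countable base, the functionals with different maxima on them form an open dense set. For generic $J$ and $v<\max V$,
\begin{equation}\label{eq:gen}
\{V\ge v\}\ \text{ consists of }\ \overline{\{V>v\}}\ \text{ and at most one other point},
\end{equation}
and that point is a false peak of height $v$. In particular, false peaks are strict local maxima, so there are at most countably many.

\begin{definition}{\textbf{Cost of a Chain.}}
A chain is a sequence $\gamma=(x_0,\ldots,x_m)$ in $\Pi$ with $m\ge1$. Its cost at level $v\in[\min V,\max V]$ and iteration $k$ is
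$$\A_k(\gamma)=\sum_{l=1}^m\frac{\|x_l-x_{l-1}\|^2}{2\sigma_k^2}+\beta_k\sum_{l=1}^{m-1}\big(v-V(x_l)\big)_+ .$$
\end{definition}

Suppose that a chain goes from a set $X$ to a disjoint set $X'$. To \emph{trim} it is to keep the part between its first point in $X'$ and the last earlier point in $X$. This does not increase the cost, and the interior points of the trimmed chain avoid $X\cup X'$.

\begin{definition}{\textbf{Barrier Exponent.}}
For $h\in[0,\infty]$, let $T_h(v)$ be the union of those connected components of $\{V>v-h\}$ which meet $\{V>v\}$. For a false peak $p$, let $A_k(p,h)$ be the infimum of the costs, at level $V(p)$, of chains from $p$ to $T_h(V(p))$. The barrier exponent is
$$\Gamma(p,h)=\liminf_{k\to\infty}\frac{A_k(p,h)}{\ln k}.$$
\end{definition}

The set $T_h(v)$ is open, and it is relatively closed in $\{V>v-h\}$.

\begin{remark}
The following informal picture motivates the definitions and is not used in the proofs. Suppose that about $k$ individuals sit at a false peak. A mutation of length $\ell$ has probability about $e^{-\ell^2/2\sigma_k^2}$, and an individual at depth $h$ below the peak reproduces $e^{h\beta_k}$ times less often than a resident. About $ke^{-\A_k(\gamma)}$ individuals should therefore reach the end of $\gamma$, so chains of cost below $\ln k$ are passable. In addition, the foremost individual in a valley is never discarded. It is selected with probability about $e^{-h\beta_k}/k$, and its offspring advances by about $\sigma_k$. These advances have an infinite sum at depths $h<h_*$, so it is enough to reach $T_{h_*}$.
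\end{remark}

\section{Results}

We write $\F_k$ for the $\sigma$-algebra generated by $z_1,\ldots,z_k$, and $Q_kf(x)$ for the mean of $f(z_{k+1})$ given $\bar z_k=x$. The number of $i\le k$ with $z_i\in B$ is $\Num_k(B)$, and $\Num_k(b)=\Num_k(\{V\ge b\})$. Since the selection weights increase with $V$,
\begin{equation}\label{eq:dom}
\mu_k\{V\ge b\}\ge \Num_k(b)/k .
\end{equation}
Let $v_\infty=\sup_iV(z_i)$, and let $Z$ be the closure of the set of trial points. The letters $c$ and $C$ denote positive constants which do not depend on the iteration and may change from line to line.

\subsection{Basic estimates}

Fix $N$. For large $k$, uniformly in the parent $x$, the density of $P_Nz_{k+1}$ at $y\in\Pi_N$ lies between $G_k(y-P_Nx)$ and $CG_k(y-P_Nx)$, where
\begin{equation}\label{eq:dens}
G_k(u)=(2\pi\sigma_k^2)^{-N/2}e^{-\|u\|^2/2\sigma_k^2}.
\end{equation}
This holds because each of the $N$ conditioning events has probability bounded away from zero. By (\ref{eq:uc}) it follows that $V(z_{k+1})-V(\bar z_k)\to0$ in probability, uniformly in the parent. Applying the upper bound to $e^{t\|y-x\|_N}-1$, we also get
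\begin{equation}\label{eq:mgf}
\E\big[e^{t\|z_{k+1}-x\|_N}\,\big|\,\bar z_k=x\big]\le e^{C(t\sigma_k+t^2\sigma_k^2)}\qquad(t\ge0).
\end{equation}

\begin{lemma}\label{lem:chain}
(a) Let $\delta\in(0,1]$. Either endpoint of a chain $\gamma$ with $m$ steps can be moved to any point at distance $d$ from it, so that the new chain $\gamma'$, with $m'$ steps, satisfies
$$\A_k(\gamma')\le(1+\delta)\A_k(\gamma)+C_\delta d\alpha_k,\qquad \beta_k(m'-m)\le Cd\alpha_k .$$
In particular, any $x,y\in\Pi$ are joined by a chain with $\A_k+\beta_k(m-1)\le C\|x-y\|\alpha_k$. The constants do not depend on the level.

(b) If $J$ is generic, $p$ is a false peak and $p\notin\overline{T_h(V(p))}$, then $A_k(p,h)\ge c\alpha_k$.
\end{lemma}

\begin{proof}
(a) If $d\le\rho_k$, replace the endpoint. The claim follows from $(\ell+d)^2\le(1+\delta)\ell^2+(1+1/\delta)d^2$ and $d^2/\sigma_k^2\le d\min(\rho_k,R)/\sigma_k^2\le Cd\alpha_k$. If $d>\rho_k$, append $\lceil d/\rho_k\rceil\le2d/\rho_k$ equal steps along the segment. Each adds at most $C\beta_k$ to the cost, and $\beta_k/\rho_k=\rho_k/\sigma_k^2\le C\alpha_k$ because $\rho_k<R$. To join $x$ to $y$, start from the chain $(x,x)$.

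(b) Choose $r$ so that the closed ball of radius $3r$ about $p$ misses $\overline{T_h(V(p))}$. By (\ref{eq:gen}), $V\le V(p)-h_0$ on the shell $r\le\|x-p\|\le3r$, for some $h_0>0$. A chain with a step longer than $r$ costs at least $r^2\alpha_k/2$. In any other chain leaving the ball, the steps starting in the shell have total length at least $r$. Such a step of length $\ell$, together with its starting point, costs at least $\beta_kh_0+\ell^2/2\sigma_k^2\ge\ell\sqrt{2h_0}\,\alpha_k$.
\end{proof}

The probability of selecting a given individual with $V=a$, and its cumulative sum, are
$$\lambda_k(a)=e^{\beta_ka}/W_k,\qquad \Lambda_{s,k}(a)=\sum_{j=s}^{k-1}\lambda_j(a).$$
The next lemma bounds $\Lambda$ by using the fact that a fitter subpopulation cannot outgrow the whole population.

\begin{lemma}\label{lem:clock}
Let $a<b$. Put $\Xi_s=\sup_{k\ge s}\big[\Lambda_{s,k}(a)-\ln(k/\Num_s(b))\big]_+$ if $\Num_s(b)\ge1$, and $\Xi_s=0$ otherwise. Then $\limsup_s\Xi_s<\infty$ almost surely, and there are deterministic $C$ and $s_0$ with $\E[\Xi_s|\F_s]\le C$ for $s\ge s_0$.
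\end{lemma}

\begin{proof}
We may assume that $\{V\ge b\}$ is non-empty. Put $a'=(a+b)/2$. We first construct $\varphi:\Pi\to[0,1]$ which vanishes outside $\{V>a'\}$, is at least some $\varphi_0>0$ on $\{V\ge b\}$, and satisfies $Q_k\varphi\ge(1-o(1))\varphi$ uniformly.

On one edge of the cube, consider $\phi(t)=(1-|t-t_0|/r)_+$, where $t_0\pm r$ are not endpoints of the edge. If $t_0+r$ or $t_0-r$ lies inside the edge, then $\phi$ is convex near that point. There, integrating the untruncated normal density over a small symmetric interval gives $Q_k\phi\ge(1-o(1))\phi$. On the rest of its support $\phi$ is bounded away from zero, and the same inequality follows from uniform continuity. By independence of the coordinates, it also holds for finite products of such functions. Each point of $\{V\ge b\}$ is the centre of a product supported in $\{V>a'\}$, by (\ref{eq:uc}). By compactness, an average of finitely many products serves as $\varphi$.

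Let $S_j=\sum_{i\le j}\varphi(z_i)$. Put $X_j=\varphi(z_{j+1})/S_j$ if $S_j\ge\varphi_0$, and $X_j=0$ otherwise. For $j\ge s_0$ with $S_j\ge\varphi_0$,
$$\E[X_j|\F_j]\ge(1-o(1))\lambda_j(a')\ge\lambda_j(a).$$
When $S_j\ge\varphi_0$ we also have $X_j^2\le(1+1/\varphi_0)(1/S_j-1/S_{j+1})$, so $\sum_jX_j^2\le C$ surely. If $\Num_s(b)\ge1$, the inequality $X\le\ln(1+X)+X^2/2$ gives
$$\sum_{j=s}^{k-1}X_j\le\ln(S_k/S_s)+C\le\ln(k/\Num_s(b))+C .$$
The martingale $\sum_j(X_j-\E[X_j|\F_j])$ is bounded in $L^2$, and so is its increment after time $s$, conditionally on $\F_s$. Its almost sure convergence and Doob's inequality give the two claims.
\end{proof}

Next we follow the population along a chain. Given $N$ and a large $k$, divide each of the first $N$ edges into equal intervals of length between $\sigma_k$ and $2\sigma_k$. A \emph{cell} is the set of points of $\Pi$ whose first $N$ coordinates lie in prescribed intervals. There are at most $C\sigma_k^{-N}\le C\alpha_k^N$ cells, and their diameters are uniformly small when $N$ and then $k$ are large.

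\begin{lemma}\label{lem:transport}
Fix $K\ge1$ and $\delta,\eta\in(0,1]$. Let $N$ be such that $V$ varies by at most $\eta$ on each cell for large $k$. There is a constant $C$ such that, almost surely, the following holds for all large $k$ with $\alpha_k\le K\ln k$. Let $\gamma=(x_0,\ldots,x_m)$ be any chain, with cost taken at level $v_\infty$, and let $B_l$ be the cell of $x_l$. Let $s$ be any integer with $\sqrt k\le s\le2^{-m}k$ and $\sigma_s\le K\sigma_k$. Then
\begin{equation}\label{eq:transport}
\Num_k(B_m)\ge \exp\big(-(1+\delta)\A_k(\gamma)-\eta\beta_k(m-1)-Cm\big)\sum_{j=s}^{2s-1}\mu_j(B_0),
\end{equation}
provided that the right-hand side is at least $\ln^2k$.
\end{lemma}

\begin{proof}
For a fixed set $B$, the process $\exp\big(\frac12\sum_{i<j}\Prob(z_{i+1}\in B|\F_i)-\Num_j(B)\big)$ is a supermartingale in $j$, starting from at most $1$. It ever exceeds $k^3$ with probability at most $k^{-3}$. By the Borel--Cantelli lemma, for all large $k$ under consideration, all cells $B$ and all $j$,
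\begin{equation}\label{eq:count}
\Num_j(B)\ge\tfrac12\sum_{i<j}\Prob(z_{i+1}\in B|\F_i)-3\ln k .
\end{equation}
For $s\le j\le k$ we have $\sigma_k\le\sigma_j\le K\sigma_k$. By (\ref{eq:dens}), a parent in $B_l$ then has its offspring in $B_{l+1}$ with probability at least
$$c\,e^{-(\|x_{l+1}-x_l\|+4\sqrt N\sigma_k)^2/2\sigma_k^2}\ \ge\ q_l:=c'e^{-(1+\delta)\|x_{l+1}-x_l\|^2/2\sigma_k^2},$$
where $c'\le1$ depends only on $N,K,\delta$. For $l<m$, let $L_l$ be the sum of $\mu_j(B_l)$ over $2^ls\le j<2^{l+1}s$. By (\ref{eq:count}),
$$\Num_{2^{l+1}s}(B_{l+1})\ge q_lL_l/4\qquad\text{whenever } q_lL_l/4\ge3\ln k .$$
Since $W_j\le je^{\beta_jv_\infty}$, for $1\le l<m$ we also have
$$L_l\ge\tfrac12\,\Num_{2^ls}(B_l)\exp\big(-\beta_k[(v_\infty-V(x_l))_++\eta]\big).$$
Alternating these inequalities gives (\ref{eq:transport}) with $C=\ln(8/c')$. All the factors are at most $1$, so the proviso ensures $q_lL_l/4\ge3\ln k$ at every stage.
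\end{proof}

We use Lemmas \ref{lem:clock} and \ref{lem:transport} on an event of probability one on which they hold for all rational parameters at once.

\begin{lemma}\label{lem:ubiq}
For each non-empty open set $O$ there is a constant $C_O$ such that, almost surely, $\Num_t(O)\ge te^{-C_O\alpha_t}$ for all large $t$ with $C_O\alpha_t\le\frac12\ln t$. In particular, if $\liminf\alpha_k/\ln k=0$, then $Z=\Pi$ almost surely.
\end{lemma}

\begin{proof}
Fix $y\in O$, and take $N$ so large that the cell of $y$ eventually lies in $O$ and Lemma \ref{lem:transport} applies with $K=2$, $\delta=\eta=1$. By Lemma \ref{lem:chain}(a), every point is joined to $y$ by a chain with $\A_k+\beta_k(m-1)+m\le C_0\alpha_k$. We shall take $C_O\ge\max(1,3C_0)$.

Let $k\le t$ maximise $\ln k-2C_0\alpha_k$, and put $s=\lceil ke^{-C_0\alpha_k}\rceil$. Comparing $k$ with $t$ gives $k\ge te^{-2C_0\alpha_t}$, so $s\ge te^{-3C_0\alpha_t}\ge\sqrt t$. For large $t$ we therefore have $\alpha_k\le\ln k$ and $2^ms\le k$. Comparing $k$ with $s$ gives $\alpha_s\ge\alpha_k/2$, and so $\sigma_s\le2\sigma_k$ by (\ref{eq:alpha}).

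Some cell $B_0$ has $\sum_{j=s}^{2s-1}\mu_j(B_0)\ge s/(C\alpha_k^N)$. For the chain from a point of this cell to $y$, the right-hand side of (\ref{eq:transport}) is at least $te^{-C'\alpha_t}$, with $C'$ independent of $C_O$. If also $C_O\ge C'$, this is at least $\sqrt t$, and Lemma \ref{lem:transport} gives the claim.
\end{proof}

\begin{lemma}\label{lem:creep}
Almost surely, $Z$ contains every connected component of $\{V>v_\infty-h_*\}$ that it meets.
\end{lemma}

\begin{proof}
For $y$ in a countable dense set and $N\ge1$, put $\Delta_k=\min_{i\le k}\|z_i-y\|_N$. This sequence is bounded and non-increasing. Thus, almost surely, $\sum_k\E[\Delta_k-\Delta_{k+1}|\F_k]<\infty$ for all such $y$ and $N$.

Let $x\in Z$ and $V(x)>v_\infty-h_*$. Choose $0<h<h_*$ and $r>0$ with $V>v_\infty-h$ on $O_{3r}(x)$. Take $y\in O_r(x)$ from the dense set, and $N$ with $\sum_{n>N}c_n^2<r^2$. Eventually $\Delta_k<r$. The trial point attaining $\Delta_k$ then lies in $O_{3r}(x)$, and it is selected with probability at least $e^{-h\beta_k}/k$.

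Suppose that $\lim\Delta_k>0$. In $\Pi_N$, move a distance $2\sigma_k$ from the projection of that trial point towards $P_Ny$. By (\ref{eq:dens}), the projected offspring falls within $\sigma_k$ of the resulting point with probability at least $c$. Hence $\E[\Delta_k-\Delta_{k+1}|\F_k]\ge c\sigma_ke^{-h\beta_k}/k$ for large $k$, which is not summable. So $\Delta_k\to0$ for every large $N$, and $y\in Z$. It follows that $O_r(x)\subset Z$. The trace of $Z$ on $\{V>v_\infty-h_*\}$ is therefore both open and relatively closed.
\end{proof}

\subsection{Localisation of the population}

When $\beta_k=k$, the best trial point outweighs all substantially worse ones put together. When $\beta_k$ is bounded or grows slowly it does not, and one has to exclude the possibility that the bulk of the population repeatedly drifts downhill.

\begin{theorem}\label{th:loc}
For every schedule and every continuous positive $J$, we have $V(z_k)\to v_\infty$ in probability. Moreover, $\Num_k(v_\infty-\eta)/k\to1$ in probability for each $\eta>0$. Consequently, SoFA converges if and only if $v_\infty=\max V$ almost surely.
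\end{theorem}

\begin{proof}
Define $D_s(a)=\sup_{k\ge s}[\Lambda_{s,k}(a)-\ln(k/s)]$. It is non-negative, non-decreasing and convex in $a$.

\emph{Step 1: for fixed $a$, we have $D_s(a)=o(\alpha_s)$ almost surely on $\{v_\infty>a\}$.} Take rationals $b,b'$ with $a<b<b'<v_\infty$, and let $O=\{V>b'\}$. For all large $s$ we have $\Num_s(b')\ge se^{-2C_O\alpha_s}$. This follows from Lemma \ref{lem:ubiq} if $C_O\alpha_s\le\frac12\ln s$, and from $\Num_s(b')\ge1$ otherwise. Lemma \ref{lem:clock} now gives $D_s(b)\le3C_O\alpha_s$ for large $s$.

Call $s$ \emph{high} if $W_s\ge se^{\beta_sa}$. For such $s$ and $j\ge s$, Jensen's inequality gives
$$W_j\ge s(W_s/s)^{\beta_j/\beta_s}\ge se^{\beta_ja},\qquad\text{that is,}\qquad\lambda_j(a)\le1/s .$$
Fix a rational $\eta>0$ and put $s'=\lfloor se^{\beta_1\eta/2}\rfloor$. For $s\le j<s'$,
$$\mu_j\{V<a-\eta\}\le(j/s)e^{-\beta_1\eta}\le e^{-\beta_1\eta/2}.$$
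For large $s$, each of these iterations therefore produces a point of $\{V\ge a-2\eta\}$ with conditional probability at least $c$. By the strong law for bounded martingale differences, $\Num_{s'}(a-2\eta)\ge cs'$ for all large high $s$. Apply Lemma \ref{lem:clock} from time $s'$, and note that $\Lambda_{s,s'}(a)\le s'/s$. This shows that $D_s(a-3\eta)=O(1)$ along high $s$. By convexity, along these $s$,
$$D_s(a)\le O(1)+\frac{3\eta}{b-a+3\eta}\cdot3C_O\alpha_s .$$
Since $C_O$ does not depend on $\eta$, we get $D_s(a)=o(\alpha_s)$ along high $s$.

For every $s$, the definition gives $D_{s+1}(a)\le D_s(a)+1/s-\lambda_s(a)$. Thus $D_s(a)$ increases by at most $1$ at a high time, and does not increase at other times. As $\alpha_s\uparrow\infty$, Step 1 follows, whether the high times are finite or infinite in number.

\emph{Step 2: an exponentially weighted count.} Let $u<a$ be such that $\{V\le u\}$ is non-empty. Put $\eta=(a-u)/3$, take $N,r$ from (\ref{eq:uc}), and define
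$$d(x)=\min\Big(r,\inf_{V(y)\le u}\|x-y\|_N\Big),\qquad \psi_k=e^{-\epsilon\alpha_kd},\qquad Y_k=\sum_{i\le k}\psi_k(z_i).$$
Then $Y_k\ge\Num_k(\{V\le u\})$ and $\psi_{k+1}\le\psi_k$. By (\ref{eq:mgf}) and (\ref{eq:alpha}), for a small fixed $\epsilon>0$ and all large $k$,
$$Q_k\psi_k\le\psi_k\exp\big(\min(\eta\beta_k,\ \zeta\alpha_k)\big),\qquad\text{where }\zeta=\epsilon r/2 .$$
A parent with $d(x)=r$ has $Q_k\psi_k(x)\le e^{-\zeta\alpha_k}$. A point with $d(x)<r$ has $V(x)\le a-2\eta$, and is selected with probability at most $e^{-2\eta\beta_k}\lambda_k(a)$. With $q=e^{-\beta_1\eta}<1$, we obtain
$$\E[Y_{k+1}|\F_k]\le(1+q\lambda_k(a))Y_k+e^{-\zeta\alpha_k}.$$
We can therefore write $Y_{k+1}=\xi_{k+1}e^{q\lambda_k(a)}(Y_k+e^{-\zeta\alpha_k})$, where $\xi_{k+1}\ge0$ and $\E[\xi_{k+1}|\F_k]\le1$. Iterating from a large $k_0$,
$$Y_k=Y_{k_0}e^{q\Lambda_{k_0,k}(a)}\prod_{j=k_0+1}^k\xi_j+\sum_{s=k_0}^{k-1}e^{-\zeta\alpha_s+q\Lambda_{s,k}(a)}\prod_{j=s+1}^k\xi_j .$$
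Let $\Omega_0$ be the event that $D_s(a)\le\zeta\alpha_s/2$ for all $s\ge k_0$. Each product has mean at most $1$, so
$$\E[Y_k;\Omega_0]\le C_{k_0}k^q+\sum_{s=k_0}^{k-1}e^{-\zeta\alpha_s/2}(k/s)^q=o(k).$$
By Step 1, the events $\Omega_0$ exhaust $\{v_\infty>a\}$, up to a null set, as $k_0\to\infty$. Hence $\Num_k(\{V\le u\})/k\to0$ in probability on $\{v_\infty>a\}$. Applying this to a finite grid of levels proves the assertion about $\Num_k$.

Finally, let $v_k=\max_{i\le k}V(z_i)$, so that $v_k\uparrow v_\infty$. For any $\eta>0$, (\ref{eq:dom}) gives
$$\Prob\big(V(\bar z_k)<v_k-\eta\big)\le1-\E\,\Num_k(v_\infty-\eta)/k\to0 .$$
Since $V(z_{k+1})-V(\bar z_k)\to0$ in probability, the theorem follows.
\end{proof}

\subsection{The threshold for a given fitness landscape}

\begin{theorem}\label{th:main}
Let $J$ be generic, with at least one false peak, and take any schedule.

(a) If $\Gamma(p,h_*)<1$ for every false peak $p$, then SoFA converges.

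(b) Suppose that $\Gamma(p,h)>1$ for some false peak $p$ and some $h>h_*$, and that $\Pi_{n_0}\not\subset T_h(V(p))$. Then, with positive probability, no trial point is ever fitter than $p$.
\end{theorem}

The condition on $\Pi_{n_0}$ says that the search is not forced to start beyond the barrier. It holds automatically if $n_0=\infty$.

\begin{proof}[Proof of (a)]
By Lemmas \ref{lem:ubiq} and \ref{lem:creep} and Theorem \ref{th:loc}, we may assume that $\alpha_j\ge c\ln j$ for all $j$ and that $h_*<\infty$.

Call a false peak $p$ \emph{enclosed} if $p\notin\overline{T_{h_*}(V(p))}$. For each enclosed peak, fix a rational $\delta\in(0,1/10)$ and an infinite set $\mathcal K_p$ of iterations on which $A_k(p,h_*)<(1-10\delta)\ln k$. For $k\in\mathcal K_p$ put $s=\lceil k^{1-\delta}\rceil$. By Lemma \ref{lem:chain}(b) and (\ref{eq:alpha}), there is $K$ such that
$$\alpha_k\le K\ln k,\qquad \sigma_s/\sigma_k\le\alpha_k/\alpha_s\le K\qquad(k\in\mathcal K_p).$$
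There are countably many peaks. By Theorem \ref{th:loc}, almost surely, for each enclosed $p$ and each $\eta>0$,
\begin{equation}\label{eq:bulk}
\Num_s(v_\infty-\eta)\ge s/2\quad\text{for infinitely many }k\in\mathcal K_p .
\end{equation}

Fix an outcome for which (\ref{eq:bulk}) and the lemmas hold, and suppose that $v=v_\infty<\max V$. Put $T=T_{h_*}(v)$. Then $Z\cap T=\emptyset$, since otherwise Lemma \ref{lem:creep} would give a point of $Z$ with $V>v$.

An enclosed peak exists. If $h_*=0$, every false peak is enclosed. If $h_*>0$, a point of the compact set $Z$ with $V=v$ lies outside $T$, hence outside $\overline T$, and so is an enclosed peak by (\ref{eq:gen}). Let $p$ be the enclosed peak of height $v$ if there is one, and any enclosed peak otherwise. Then $\{V\ge v\}\setminus\overline T$ is $\{p\}$ in the first case and is empty in the second. By (\ref{eq:dich}), $\beta_k\to\infty$.

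We claim that there are a finite set $Y\subset T$ and constants $\eta_0,C_2>0$ with the following property. For $k\in\mathcal K_p$, every $x$ with $V(x)\ge v-\eta_0$ is joined to $Y$ by a chain satisfying, at level $v$,
\begin{equation}\label{eq:good}
\A_k\le(1-7\delta)\ln k,\qquad\beta_k(m-1)\le C_2\ln k .
\end{equation}
To see this, take a small $r>0$, a finite $Y\subset T$ with $\overline T\subset O_r(Y)$, and $\eta_0$ with $\{V\ge v-\eta_0\}\subset O_r(\{V\ge v\})$. If $x\in O_r(T)$, then Lemma \ref{lem:chain}(a) gives (\ref{eq:good}) directly. Otherwise $V(p)=v$ and $x\in O_r(p)$. Take a chain from $p$ to $T$ of cost below $(1-10\delta)\ln k$, and trim it between $O_r(p)$ and $O_r(T)$. Its interior points now have $V<v-\eta_0$, so $\beta_k(m-1)\le\eta_0^{-1}\ln k$. Move its ends to $x$ and to a point of $Y$ by Lemma \ref{lem:chain}(a). The resulting cost is at most $(1+\delta)^2(1-10\delta)\ln k+C_\delta rK\ln k$. This proves the claim if $r$ is small.

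Choose a rational $0<\eta\le\min(1,\eta_0,\delta/C_2)$. Take $N$ so large that Lemma \ref{lem:transport} applies and the cells of the points of $Y$ eventually lie in $T$. For large $k$ as in (\ref{eq:bulk}), inequality (\ref{eq:dom}) gives $\mu_j\{V\ge v-\eta\}\ge1/4$ for $s\le j<2s$. Hence some cell $B_0$, containing a point $x$ with $V(x)\ge v-\eta$, has
$$\sum_{j=s}^{2s-1}\mu_j(B_0)\ge s/(C\alpha_k^N)\ge k^{1-2\delta}.$$
The chain (\ref{eq:good}) from $x$ has $m=o(\ln k)$, so $2^ms\le k$. Lemma \ref{lem:transport} gives
$$\Num_k(T)\ge k^{1-2\delta-(1+\delta)(1-7\delta)-\delta-o(1)}\ge k^{\delta}.$$
This contradicts $Z\cap T=\emptyset$. Thus $v_\infty=\max V$ almost surely, and Theorem \ref{th:loc} applies.
\end{proof}

\begin{proof}[Proof of (b)]
We construct a weighted count of the population which stays small in expectation, but is at least $1$ once an individual crosses a slowly retreating boundary.

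\emph{Step 1: geometry.} Write $v=V(p)$, $T_h=T_h(v)$ and $A_k=A_k(p,h)$. Choose $\delta\in(0,1/5)$ with $(1-4\delta)A_k\ge(1+\delta)\ln k$ for large $k$. Since $A_k>0$ for large $k$, we have $p\notin\overline{T_h}$. Lemma \ref{lem:chain} gives $c\alpha_k\le A_k\le C\alpha_k$, so $\ln k=O(\alpha_k)$. It also gives $\varrho>0$ such that every chain from $O_{2\varrho}(p)$ to $T_h$ costs at least $(1-2\delta)A_k$. In particular, $O_{2\varrho}(p)$ misses $T_h$.

Fix $h_*<h_1<h_2<h$, and put $T=T_{h_2}(v)$ and $U=O_\varrho(p)$. By (\ref{eq:gen}) and compactness, $V\le v-h_0$ outside $U\cup T$, for some $h_0>0$. Let
$$\eta=\min\big(\delta h_0/4,\ (h_2-h_1)/3,\ h-h_2,\ \varrho\big),$$
take $N,r$ from (\ref{eq:uc}), and put $d(x)=\min(2r,\inf_{y\in T}\|x-y\|_N)$. If $\|x-y\|_N\le3r$ for some $y\in T$, then $V$ varies by at most $\eta$ on each of the segments from $y$ to $x$ and from $y$ to $P_Nx$. For such $x$, therefore,
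\begin{equation}\label{eq:collar}
x\in T_h,\qquad P_Nx\in T_h,\qquad\text{and}\qquad x\in T\ \text{ or }\ V(x)\le v-h_2+\eta .
\end{equation}
Thus $d=2r$ on a neighbourhood of $\Pi\setminus T_h$, which includes $U$. We divide $\Pi\setminus T$ into $U$, the \emph{collar} where $d<2r$, and the remaining \emph{valley}.

\emph{Step 2: one mutation.} Let $\Psi_k(x)$ be the infimum of
$$\sum_{l=0}^{m-1}\Big[\beta_k(v-V(x_l))_++\frac{\|x_{l+1}-x_l\|^2}{2\sigma_k^2}\Big]$$
over $m\ge0$ and sequences in $\Pi$ with $x_0=P_Nx$ and $x_m\in T_h$. It is non-decreasing in $k$, and it vanishes where $d<2r$. For all $y\in\Pi$,
\begin{equation}\label{eq:theta}
\Psi_k(y)+\frac{\|x-y\|_N^2}{2\sigma_k^2}\ \ge\ \Theta_k(x):=
\begin{cases}(1-2\delta)A_k,&x\in U,\\ \Psi_k(x)=0,&x\text{ in the collar},\\ \Psi_k(x)-\beta_k(v-V(x)+\eta),&x\text{ in the valley}.\end{cases}
\end{equation}
The first and third cases follow by placing $P_Nx$ in front of a sequence starting at $P_Ny$.

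Consider $F=\exp(-(1-\delta)\Psi_k-g(d-b))$, where $0\le g\le2\epsilon\alpha_k$ and $b\le r$. This function depends only on the first $N$ coordinates. Combine (\ref{eq:theta}), the upper bound (\ref{eq:dens}) on the density, and the inequality $g\ell\le\delta\ell^2/4\sigma_k^2+g^2\sigma_k^2/\delta$ with $\ell=\|x-y\|_N$. We obtain
$$Q_kF(x)\le C_1\exp\big(-(1-\delta)\Theta_k(x)-g(d(x)-b)+g^2\sigma_k^2/\delta\big),$$
where $C_1$ does not depend on $\epsilon$. By (\ref{eq:alpha}), we can fix $\epsilon>0$ so that $g^2\sigma_k^2/\delta\le\min(\eta\beta_k,\delta A_k)$.

Write $\lambda_k=\lambda_k(v-\eta)$, $\theta_k=C_1e^{-\eta\beta_k}$ and $\theta'_k=C_1e^{-h_1\beta_k}$. An individual at $x$ is selected with probability $\pi_k(x)=\lambda_ke^{-\beta_k(v-V(x)-\eta)}$. For large $k$, the choice of $\eta$ gives
\begin{equation}\label{eq:onestep}
\begin{aligned}
Q_kF&\le C_1e^{-(1-4\delta)A_k}\le C_1k^{-1-\delta}&&\text{on }U,\\
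\pi_kQ_kF&\le C_1e^{-\beta_k(h_2-3\eta)}\lambda_kF\le\theta'_k\lambda_kF&&\text{on the collar},\\
\pi_kQ_kF&\le C_1e^{-\beta_k(\delta h_0-3\eta)}\lambda_kF\le\theta_k\lambda_kF&&\text{on the valley}.
\end{aligned}
\end{equation}

\emph{Step 3: the start of the run.} The open set $U'=U\cap\{V>v-\eta/2\}$ meets $\Pi_{n_k}$ for all $k\ge k_1$, for some $k_1$. For $k_0\ge2k_1$, let $\Omega_0$ be the event that $d(z_i)=2r$ for $i\le k_1$ and $z_i\in U'$ for $k_1<i\le k_0$. It has positive probability, because $\Pi_{n_0}\not\subset T_h$ and each $z_i$ has a conditional law of full support in $\Pi_{n_{i-1}}$. We condition on $\Omega_0$ from now on.

We have $\Num_{k_0}(v-\eta/2)\ge k_0/2$. By Lemma \ref{lem:clock} and Markov's inequality, there is $K$, independent of the large number $k_0$, such that with probability at least $1/2$
\begin{equation}\label{eq:budget}
\sum_{j=k_0}^k\lambda_j\le K+\sum_{j=k_0}^k\frac1j
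\end{equation}
for all $k\ge k_0$. Let $\tau'$ be the first $k$ at which (\ref{eq:budget}) fails. For $k\ge k_0-1$, define the $\F_k$-measurable quantities
$$g_k=\epsilon\alpha_k+\frac1r\sum_{j=k_0}^k\theta_j\lambda_j,\qquad b_k=r-\sum_{j=k_0}^k\frac{\theta'_j\lambda_j}{\epsilon\alpha_j},\qquad F_k=e^{-(1-\delta)\Psi_k-g_k(d-b_k)}.$$

If $k_0$ is large, then $b_k\ge0$ and $g_k\le2\epsilon\alpha_k$ for all $k<\tau'$. For the first bound, $\theta'_j/\alpha_j\le Cf_j$, where $f_j=\sigma_je^{-h_1\beta_j}$ decreases to zero. Summation by parts in (\ref{eq:budget}) gives
$$\sum_{j=k_0}^kf_j\lambda_j\le Kf_{k_0}+\sum_{j\ge k_0}f_j/j,$$
which tends to zero as $k_0\to\infty$ because $h_1>h_*$. For the second bound, $\sum_{j=k_0}^k\theta_j\lambda_j\le\theta_{k_0}(K+\ln k)$. We know that $\ln k=O(\alpha_k)$, and by (\ref{eq:dich}) either $\theta_{k_0}\to0$ or $\ln k=o(\alpha_k)$.

\emph{Step 4: the weighted count.} Let $\tau$ be the first $k\ge k_0$ with $d(z_k)\le b_{k-1}$, and put $M_k=\sum_{i\le k}F_{k-1}(z_i)$. Let $k_0\le k<\min(\tau,\tau')$. Every $z_i$ with $i\le k$ has $d(z_i)>b_{k-1}\ge0$, and so lies outside $T$. At such a point,
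$$g_k(d-b_k)-g_{k-1}(d-b_{k-1})=(g_k-g_{k-1})(d-b_{k-1})+g_k(b_{k-1}-b_k).$$
The second term is at least $\theta'_k\lambda_k$. The first is non-negative, and it is at least $\theta_k\lambda_k$ if $d=2r$. Since $(1+t)e^{-t}\le1$, the fall from $F_{k-1}(z_i)$ to $F_k(z_i)$ compensates for the expected offspring of each individual in the collar or the valley, as bounded in (\ref{eq:onestep}). Therefore
$$\E[M_{k+1}|\F_k]\le M_k+C_1k^{-1-\delta}.$$
Taking $y=x$ in (\ref{eq:theta}) shows that $M_{k_0}\le k_1e^{-\epsilon r\alpha_{k_0-1}}+k_0(k_0-1)^{-1-\delta}$, which tends to zero as $k_0\to\infty$. On the other hand, $M_\tau\ge F_{\tau-1}(z_\tau)\ge1$ if $\tau<\infty$. By optional stopping, the event $\{\tau<\infty,\ \tau'=\infty\}$ has probability at most $1/4$ for large $k_0$.

Thus $\tau=\tau'=\infty$ with conditional probability at least $1/4$. On this event no trial point enters $T$, which contains $\{V>v\}$.
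\end{proof}

The threshold takes a geometric form in three limiting regimes. For a false peak $p$ with $v=V(p)$, define the \emph{width}, the \emph{Agmon length} and the \emph{depth} of the surrounding valley by
$$w(p)=\inf\int ds,\qquad S(p)=\inf\int\sqrt{2(v-V)_+}\,ds,\qquad H(p)=\inf\max\,(v-V).$$
Each infimum is over polygonal paths in $\Pi$ from $p$ to $\{V>v\}$, and $ds$ is arc length.

\begin{corollary}\label{cor}
Let $J$ be generic, with at least one false peak, and let the schedule belong to one of the following regimes.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Regime & Assumption & Parameter $\kappa$ & Barrier\\
\hline
Leaping & $\rho_k\to\infty$ & $\limsup\sigma_k\sqrt{2\ln k}$ & $w(p)$\\
Tunnelling & $\rho_k\to0$ and $h_*=0$ & $\limsup\sigma_k\ln k/\sqrt{\beta_k}$ & $S(p)$\\
Creeping & $\alpha_k/\ln k\to\infty$ & $h_*$ & $H(p)$\\
\hline
\end{tabular}
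\end{center}
If $\kappa$ exceeds the barrier of every false peak, then SoFA converges. If $\kappa$ is smaller than the barrier of some false peak and $n_0=\infty$, then it does not.
\end{corollary}

The proof is in Appendix A. Examples of the three regimes, with parameter $\kappa$ and for large $k$, are respectively
$$(\beta_k,\sigma_k)=\Big(k,\ \frac{\kappa}{\sqrt{2\ln k}}\Big),\qquad\Big(\sqrt{\ln k},\ \frac{\kappa}{(\ln k)^{3/4}}\Big),\qquad\Big(\frac{\ln\ln\ln k}{\kappa},\ \frac1{\ln k}\Big).$$

\subsection{The exact condition for guaranteed convergence}

\begin{theorem}\label{th:univ}
For any schedule, SoFA converges for every continuous positive $J$ on $\Pi$ if and only if at least one of the conditions (i), (ii), (iii) in (\ref{eq:three}) holds. If none holds, then it fails for a Lipschitz functional with a unique global maximum and a single false peak.
\end{theorem}

\begin{proof}
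For sufficiency, by Theorem \ref{th:loc} it is enough to show that $Z=\Pi$ almost surely. Under (ii) this follows from Lemma \ref{lem:ubiq}, since $\alpha_k\le\sqrt{\beta_k}/\sigma_k$. Under (iii) it follows from Lemma \ref{lem:creep}, since $h_*=\infty$.

Assume (i). A non-empty open set $O$ contains $\{z:P_Nz\in B\}$ for some $N$ and some closed ball $B$ in the interior of $\Pi_N$. Distances between points of $\Pi_N$ and points of $B$ are at most some $R'<R$. By (\ref{eq:dens}),
$$\Prob(z_{k+1}\in O|\F_k)\ge c\,e^{-R'^2/2\sigma_k^2}$$
for large $k$. These lower bounds are non-increasing and exceed $c/k$ infinitely often, so their sum diverges. Hence $O$ is visited almost surely.

For necessity, suppose that all three conditions fail. Then there are $0<R'<R$, $K>0$ and a finite $h>h_*$ such that, for large $k$,
$$2\sigma_k^2\ln k\le R'^2,\qquad\ln k\le K\sqrt{\beta_k}/\sigma_k .$$
Take the opposite corners $z^*=(c_1/2,c_2/2,\ldots)$ and $p=-z^*$. Put $r=(R-R')/3$ and
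$$V(z)=\max\big(-M\|z-p\|,\ 1-M\|z-z^*\|\big),\qquad Mr\ge2(1+h).$$
A local maximum of $V$ is a local maximum of one of these two concave functions. The only ones are therefore $p$ and $z^*$, with values $0$ and $1$, and $J=e^V$ is generic. We have $T_h(0)\subset O_r(z^*)$, and this set omits the origin, which lies in $\Pi_{n_0}$.

Trim a chain from $p$ to $T_h(0)$ between $O_r(p)$ and $O_r(z^*)$. Its ends are at distance at least $R-2r>R'$, and its interior points have $V\le-Mr/2$. If it has one step, it costs at least $((R-2r)/R')^2\ln k$. If it has $m\ge2$ steps, it costs at least
$$\frac{m\beta_kMr}4+\frac{R'^2}{2m\sigma_k^2}\ \ge\ R'\sqrt{\frac{Mr}2}\,\frac{\sqrt{\beta_k}}{\sigma_k}\ \ge\ 2\ln k,$$
provided that $M$ is large. Thus $\Gamma(p,h)>1$, and Theorem \ref{th:main}(b) applies.
\end{proof}

\begin{corollary}
With $\beta_k=k$, SoFA converges for every $J$ if and only if $\limsup\sigma_k^2\ln k\ge R^2/2$. With constant $\beta_k$, it does so if and only if $\sum_k\sigma_k/k=\infty$. The latter condition is necessary whatever the exponents $\beta_k$.
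\end{corollary}

\begin{proof}
For $\beta_k=k$, conditions (ii) and (iii) fail. If $\sum\sigma_k/k<\infty$, then $\sigma_k\ln k\to0$ and all three conditions fail. For constant $\beta_k$, divergence of this series is condition (iii).
\end{proof}

\section{Discussion}

The results show what the memory of SoFA contributes. With the weights $J^k$, individuals in a valley reproduce too rarely to matter, and the guarantee rests on single long mutations. With weaker selection they act as stepping stones, and mutations can shrink much faster. Conditions (\ref{eq:three}) can only become easier to satisfy when $\beta_k$ is lowered. By Theorem \ref{th:loc}, lowering it does not destroy localisation, since repeated selection from a growing population already amplifies differences in fitness. As far as the guarantee is concerned, a constant exponent is therefore the best choice.

The rate at which dimensions are added does not appear in any of the criteria. Coordinates may be introduced singly, in blocks or arbitrarily rarely, provided that their number tends to infinity. This justifies, for Gaussian mutations, the delayed and block-wise addition of dimensions suggested in \cite{sofa}.

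Corollary \ref{cor} also identifies the prior information about $J$ that is relevant to choosing a schedule. Under strong selection, only the widths of the valleys matter. In the creeping regime only their depths matter, and the critical constant is the one in Hajek's theorem \cite{hajek}. Tunnelling depends on both through the Agmon length.

Some questions remain outside these results. Theorem \ref{th:univ} has no undecided cases, but Theorem \ref{th:main} assumes genericity and does not decide what happens exactly at the threshold. All our statements are asymptotic and do not compare schedules at a fixed budget of evaluations. Nor do they cover adaptive schedules or the Cauchy mutations used in the simulations of \cite{sofa}. The particular schedule used there, with squared scale $\epsilon(k)=k^{-a-bk}$, cannot carry a general guarantee. A coordinate moves by more than $\epsilon(k)^{1/4}$ with probability $O(\epsilon(k)^{1/4})$, and these numbers are summable, so with positive probability the whole run stays in any prescribed ball of the finite-dimensional search box.

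\section{Summary}

We have determined exactly which monotone schedules of selection and Gaussian mutation make the Survival of the Fittest Algorithm converge for every continuous positive functional on a Hilbert cube. The population always localises at its record fitness. For a generic multimodal functional, whether this record is the global maximum is decided, away from the threshold, by comparing the cost of a chain of mutations with $\ln k$. In the leaping, tunnelling and creeping regimes, the comparison reduces to the width, the Agmon length and the depth of the fitness valleys.

\section*{Appendix A. The threshold in the three limiting regimes}

We prove Corollary \ref{cor} by checking the hypotheses of Theorem \ref{th:main}. Fix a false peak $p$ and put $v=V(p)$.

\emph{Creeping.} If $h>H(p)$, then $p\in T_h(v)$ and $\Gamma(p,h)=0$. Connected open subsets of $\Pi$ are polygonally connected, so for $0<h<H(p)$ we have $p\notin T_h(v)$, and hence $p\notin\overline{T_h(v)}$. Lemma \ref{lem:chain}(b) then gives $\Gamma(p,h)=\infty$.

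For the lower bounds in the other two regimes, take $r$ so small that $X=O_r(p)$ and $X'=O_r(\{V>v\})$ are disjoint. By (\ref{eq:gen}) and compactness, $\{V>v-h\}\subset X\cup X'$ for some $h>0$. Consequently $T_h(v)\subset X'$. After a chain from $p$ to $T_h(v)$ is trimmed between $X$ and $X'$, its interior points have $v-V\ge h$.

\emph{Leaping.} Chains with one step give $\Gamma(p,h_*)\le(w(p)/\kappa)^2$. Conversely, suppose that $\kappa<w(p)$. Then $\beta_k/\ln k=\rho_k^2/(\sigma_k^2\ln k)\to\infty$, so $h_*=0$. A trimmed chain either has an interior point and costs at least $h\beta_k$, or is a single step of length at least $w(p)-2r$. Thus $\Gamma(p,h)\ge((w(p)-2r)/\kappa)^2>1$ for small $r$.

\emph{Tunnelling.} Here $\alpha_k=\sqrt{\beta_k}/\sigma_k$ for large $k$. Write $D=(v-V)_+$ and fix $\eta>0$. Along a polygonal path from $p$ to $\{V>v\}$, take successive steps of arc length $\ell=\rho_k\sqrt{2(D+\eta)}$, with $D$ evaluated at the start of the step. Each step, together with its starting point, costs at most $2\beta_k(D+\eta)=\alpha_k\ell\sqrt{2(D+\eta)}$. A final incomplete step costs $O(\beta_k)=o(\alpha_k)$. Convergence of the Riemann sums, followed by $\eta\to0$ and minimisation over paths, gives $A_k(p,0)\le(S(p)+o(1))\alpha_k$. Hence $\Gamma(p,0)\le S(p)/\kappa$.

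Conversely, by Lemma \ref{lem:chain}(a) we need only consider chains of cost $O(\alpha_k)$. Their steps have length $O(\sqrt{\rho_k})=o(1)$. After trimming, a step of length $\ell$ from an interior point $x$ costs, together with $x$,
$$\beta_kD(x)+\frac{\ell^2}{2\sigma_k^2}\ \ge\ \alpha_k\ell\sqrt{2D(x)}\ \ge\ (1-o(1))\,\alpha_k\int\sqrt{2D}\,ds,$$
where the integral is taken along the step. The last inequality is uniform, because $D(x)\ge h$ and $D$ is uniformly continuous. The first step and two segments of length at most $r$ complete these steps to a path from $p$ to $\{V>v\}$. Hence $A_k(p,h)\ge(S(p)-Cr-o(1))\alpha_k$, with $C$ independent of $r$. If $\kappa<S(p)$, this gives $\Gamma(p,h)>1$ for small $r$. \qed

\end{document}
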